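\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\clip}{clip}

\title{The exact price of strongly adaptive tracking,\\ with application to dynamic metric learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that tracks a drifting distance metric should perform well on every time interval, against every slowly moving comparator. Greenewald, Kelley and Hero stated such a guarantee in 2016, and later work has reduced its order of growth. Here we determine the optimal guarantee asymptotically, including its leading constant. Consider $G$-Lipschitz convex losses on a centrally symmetric convex set of diameter $D$. For an interval of length $n$ ending at time $s$ and a comparator of path length $DP$, put $L=\ln(s/n)$. The optimal regret is $(1+o(1))\,GD\sqrt n\,\Psi(P,L)$ throughout the range $1\ll P+L\ll n$, where
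\[
\Psi(P,L)^2=\inf_{a>0}\big\{P\,a\coth a+L\coth^2a\big\}.
\]
For any prescribed relative accuracy, one algorithm attains this value on all intervals at once, in any dimension, with no knowledge of the horizon and $O(\log t)$ projections in round $t$. A matching lower bound holds for every ratio of $P$ to $L$, even for metric learning with the hinge loss. We also show that on every compact convex set the best uniform bound on static regret over all intervals $I\subseteq[1,T]$ is $(1+o(1))\,GD\sqrt{|I|\ln T}$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{earest} neighbor rules, clustering and retrieval all rest on a notion of distance, and a useful distance can often be learned from pairs of points labeled as similar or dissimilar. When the labels arrive over a long period, the distance that explains them may change. It can drift for a while, stay fixed, and then jump. Good average performance is then too weak a requirement, since it can hide long stretches of poor tracking.

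Greenewald, Kelley and Hero \cite{gkh} addressed this by bounding the dynamic regret on every interval. Their main theorem states that the OCELAD combination of a suitable ensemble has regret at most
\begin{equation}\label{eq:old}
8C(1+\gamma)\sqrt{|I|}+40\log(s+1)\sqrt{|I|}
\end{equation}
on each interval $I=[q,s]$, against each comparator of path length $\gamma$ on $I$. The first term pays for the motion of the comparator. The second pays for not knowing which interval will be examined.

Both terms have since been reduced. The best bound we know has order $\sqrt{|I|(1+\gamma+\log(T/|I|))}$ for a known horizon $T$ \cite{aggarwal}. A bound up to a constant factor leaves open how large the two costs are and how they combine. For instance, it cannot distinguish the sum of the costs from the square root of the sum of their squares.

This paper settles both questions, and neither rule turns out to be correct. The costs combine through the function
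\begin{equation}\label{eq:psi}
\Psi(P,L)=\inf_{a>0}\sqrt{P\,a\coth a+L\coth^2a},
\end{equation}
where $P$ is the normalized path length and $L=\ln(s/|I|)$. We give an anytime algorithm whose leading term is within any prescribed factor greater than one of $GD\sqrt{|I|}\,\Psi(P,L)$. On centrally symmetric domains, and on all domains when the comparator is fixed, we prove that no factor below one is possible. The algorithm places small bets on the event that the ensemble is falling behind, and spends the winnings on making the ensemble react faster.

\subsection{Related Work}

Dynamic regret of order $(1+\gamma)\sqrt T$ goes back to Zinkevich \cite{zinkevich}, and was extended to mirror descent by Hall and Willett \cite{hall}. Zhang, Lu and Zhou \cite{ader} found the optimal order $\sqrt{T(1+\gamma)}$. Strong adaptivity was introduced by Daniely, Gonen and Shalev-Shwartz \cite{daniely}, and Jun et al.\ \cite{jun} lowered its overhead from $\log s$ to $\sqrt{\log s}$.

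For dynamic regret on every interval, Zhang, Lu and Yang \cite{zly} improved \eqref{eq:old} to $O(\sqrt{|I|(\gamma+\log s)})$. Data-dependent bounds, cheaper implementations, curved losses and movement costs are treated in \cite{cutkosky20,zhao,xie,wang,jacobsen26}. The closest result to ours is due to Aggarwal \cite{aggarwal}. With the horizon and the gradient statistics supplied, it replaces the logarithm by $1+\log(T/|I|)$, allows heavy-tailed noise, and includes a lower bound on the order of the noise term. None of these works identifies a leading constant. Exact answers are known for static regret on a ball \cite{abernethy} and for adaptive regret under the mix loss \cite{adamskiy}.

Several of our tools are borrowed. Chains of two-way combiners appear in \cite{kp,dm,zjyy}. Our combiner is a Prod update \cite{cms} that favors one of its inputs, as in \cite{evendar,sani}, and it is analyzed with a shifted entropy similar to that of \cite{jc}. Betting as a design principle is from \cite{op}, adding the outputs of two learners is from \cite{cutkosky19}, and the removal of constraints is from \cite{co,cutkosky20}. The hyperbolic cosine of a norm is the potential used by Pinelis \cite{pinelis}. The lower bound uses Cover's observation that no predictor gains on average against fair signs \cite{cover}, and its random walk functional is related to the truncated variation of \cite{lm}. To our knowledge, the function $\Psi$, the self-financing alarms that attain it, and the matching lower bound are new.

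Section \ref{sec:problem} sets up the problem. Section \ref{sec:cage} describes the ensemble and Section \ref{sec:alarm} the mechanism that controls it. The regret bounds are stated in Section \ref{sec:bounds} and evaluated in Section \ref{sec:results}. Section \ref{sec:conclusion} concludes, and the appendices prove the two theorems.

\section{Nonstationary Metric Learning}\label{sec:problem}

In the model of \cite{gkh}, round $t$ supplies a pair of points with difference $\mathbf u_t\in\mathbb R^d$ and a label $\mathsf y_t$, equal to $+1$ for a similar pair and $-1$ otherwise. A matrix $\mathbf M\succeq0$ and a threshold $\mu\ge1$ incur the loss
\begin{equation}\label{eq:ml}
f_t(\mathbf M,\mu)=\ell\big(\mathsf y_t(\mu-\mathbf u_t^T\mathbf M\mathbf u_t)\big)+\rho\|\mathbf M\|_*,
\end{equation}
where $\ell$ is convex and $\rho\ge0$.

We work in the following more general setting. The parameter set $\Theta$ is a compact convex subset of a Euclidean space. Its diameter is $D>0$, and its smallest enclosing ball has radius $\varrho$. If $\Theta$ is centrally symmetric then $\varrho=D/2$, and in general $D/2\le\varrho\le D/\sqrt2$ by Jung's theorem. In round $t=1,2,\dots$ the learner outputs $\hat\theta_t\in\Theta$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $\hat\theta_t$, with $\|g_t\|\le G$. The set $\Theta$ and the bound $G$ are known. Bounded parameters and gradients are also the assumptions under which \cite{gkh} applies \eqref{eq:old} to metric learning.

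In Sections \ref{sec:cage} and \ref{sec:alarm} and in the appendices we rescale and translate so that
\[
G=D=1,\qquad \|\theta\|\le\varrho\le1\quad\text{for all }\theta\in\Theta .
\]
Let $\Pi$ be the projection onto $\Theta$. Our algorithm forms a point $X_t$, possibly outside $\Theta$, and outputs $\hat\theta_t=\Pi(X_t)$. Following \cite{cutkosky20}, let $e_t$ be the unit vector along $X_t-\hat\theta_t$, or zero if the two points agree, and define the reward vector
\begin{equation}\label{eq:reward}
r_t=-g_t+\min\{0,\ip{g_t}{e_t}\}\,e_t .
\end{equation}
Then $\|r_t\|\le1$ and $\ip{r_t}{e_t}\le0$. Since $\ip{e_t}{\theta-\hat\theta_t}\le0$ for $\theta\in\Theta$,
\begin{equation}\label{eq:linear}
f_t(\hat\theta_t)-f_t(\theta)\le\ip{-g_t}{\theta-\hat\theta_t}\le\ip{r_t}{\theta-\hat\theta_t}\le\ip{r_t}{\theta-X_t}.
\end{equation}
Every component below is updated with the same vector $r_t$.

\section{Cascaded Gradient Ensemble (CAGE)}\label{sec:cage}

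Fix an accuracy parameter $\eps$ such that $1/\eps\ge2$ is an integer. Level $i=0,1,\dots$ of the ensemble has a step size and a mixing rate,
\[
\eta_i=2(1+\eps)^{-i},\qquad \lambda_i=\eps^2\eta_i\le\tfrac12 .
\]
All levels start from one point of $\Theta$ and run
\begin{equation}\label{eq:ogd}
y^i_{t+1}=\Pi(y^i_t+\eta_{i,t}r_t),\qquad \eta_{i,t}=\max\{\eta_i,t^{-1/2}\}.
\end{equation}
The levels with $\eta_i\le t^{-1/2}$ have identical iterates up to time $t$, so one copy represents them all. A level therefore inherits its state when it first separates from the others, in the spirit of the retro-initialization of \cite{gkh}.

The levels are merged from slow to fast. Put $x^i_t=y^i_t$ if $\eta_i\le t^{-1/2}$, and otherwise
\begin{equation}\label{eq:cascade}
x^i_t=(1-w^i_t)\,x^{i+1}_t+w^i_t\,y^i_t .
\end{equation}
The identity \eqref{eq:cascade} then holds for every $i$, and every $x^i_t$ lies in $\Theta$. The output of the cascade is $x^0_t$.

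Each weight is produced by a \emph{gate}. A gate with rate $\lambda$, inputs $d_t\in[-1,1]$ and \emph{readiness} $h_t\in(0,1]$ starts at $w_1=0$ and sets
\begin{equation}\label{eq:gate}
w_{t+1}=\clip_{[0,1]}\big(w_t+\lambda(w_t+h_t^2)\,d_t\big),
\end{equation}
where $\clip$ returns the nearest point of the indicated interval. Gate $i$ has rate $\lambda_i$ and inputs $d^i_t=\ip{r_t}{y^i_t-x^{i+1}_t}$. Its readiness $h^i_t$ is specified in the next section, and is never below the resting value
\[
\bar h^i_t=\frac1{1+\lambda_i^2t},\qquad\text{which satisfies}\qquad \bar h^i_{t+1}\ge e^{-\lambda_i^2}\,\bar h^i_t .
\]
High readiness lets a closed gate open quickly, but costs up to $3\lambda_ih^i_t$ in regret per round. It can be afforded only occasionally.

\section{ALARM}\label{sec:alarm}

Anchored Learning with Alarm-Raised Mixing (ALARM) decides when to raise the readiness. It runs one \emph{detector} for each level $i$ and each
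\[
a\in\mathcal A=\{\eps,2\eps,3\eps,\dots,1/\eps\}.
\]
Let $m_i=\lceil\eps^{-8}\eta_i^{-2}\rceil$, and let $j(i)$ be the first level with $\eta_{j(i)}\le m_i^{-1/2}$. For $k\ge1$, block $k$ of level $i$ is $[km_i+1,(k+1)m_i]$, and its threshold is $\delta_k=k^{-\eps^4}$.

Detector $(i,a)$ keeps a wealth $W$, an anchor $b\in\Theta$ and a probe $z\in\Theta$. Before block $1$ its wealth and its bets are zero. At the start of the first round $t$ of block $k$ it sets
\begin{equation}\label{eq:reset}
b\gets x^{j(i)}_t,\qquad z_t\gets b,\qquad W_t\gets\clip_{[\delta_k/\sqrt k,\ \delta_k]}(W_t).
\end{equation}
With $\kappa=\tanh(a\eta_i)$, its bet $v_t$ and its updates in each round of the block are
\begin{equation}\label{eq:bet}
v_t=W_t\tanh(a\|z_t-b\|)\frac{z_t-b}{\|z_t-b\|},\qquad
W_t^+=W_t+\kappa\ip{r_t}{v_t},\qquad
z_{t+1}=\Pi(z_t+\eta_ir_t),
\end{equation}
where $v_t=0$ if $z_t=b$. If $W^+_t\ge\delta_k$, the detector raises an \emph{alarm of size} $\delta_k$ and sets $W_{t+1}=0$. Otherwise $W_{t+1}=W_t^+$. Throughout block $k$ we thus have $\|v_t\|\le W_t\le\delta_k$ and $0\le W_t^+\le2\delta_k$.

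The bets have bounded total size. If round $t$ lies in block $k$ of level $i$, then $\eps^{-8}\eta_i^{-2}<t$ and $k\ge t/(2m_i)$, so $\delta_k\le2(\eps^{-8}\eta_i^{-2}/t)^{\eps^4}$. Summing a geometric series shows that in every round
\begin{equation}\label{eq:Z}
\sum_{(i,a):\,m_i<t}\big(\text{current threshold of detector }(i,a)\big)\ \le\ Z:=\frac{2\eps^{-2}}{1-(1+\eps)^{-2\eps^4}} .
\end{equation}

Let $\Gamma^i_t$ be the current threshold of level $i$ if one of its detectors raises an alarm in round $t$, and zero otherwise. The readiness of gate $i$ is given by $h^i_1=\bar h^i_1$ and
\begin{equation}\label{eq:ready}
h^i_{t+1}=\max\big\{\bar h^i_{t+1},\ e^{-\lambda_i^2}h^i_t,\ \chi\Gamma^i_t\big\},\qquad \chi=\frac{\eps^7}{6Z}.
\end{equation}

A slow detector can lose steadily over a short interval, so the bets pass through a second cascade that can switch them off. Put $\bar x^i_t=0$ if $m_i\ge t$, and otherwise
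\begin{equation}\label{eq:side}
\bar x^i_t=(1-\bar w^i_t)\,\bar x^{i+1}_t+\frac1Z\sum_{a\in\mathcal A}v^{i,a}_t .
\end{equation}
By \eqref{eq:Z}, $\|\bar x^i_t\|\le1$. The weight $\bar w^i_t$ comes from a gate with rate $\lambda_i$, inputs $\bar d^i_t=-\ip{r_t}{\bar x^{i+1}_t}$ and readiness $\bar h^i_t$. Algorithm \ref{alg:main} collects the steps.

\begin{algorithm}[htb]
\caption{CAGE-ALARM}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Compute the points $x^i_t$ by \eqref{eq:cascade}.
\STATE Apply \eqref{eq:reset} to each detector that starts a block.
\STATE Compute the bets by \eqref{eq:bet} and the points $\bar x^i_t$ by \eqref{eq:side}.
\STATE Output $\hat\theta_t=\Pi(X_t)$, where $X_t=x^0_t+\eps^4\bar x^0_t$.
\STATE Receive $g_t$ and form $r_t$ by \eqref{eq:reward}.
\STATE Update the learners by \eqref{eq:ogd} and both families of gates by \eqref{eq:gate}.
\STATE Update the detectors, record their alarms, and update the readiness by \eqref{eq:ready}.
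\ENDFOR
\end{algorithmic}
\end{algorithm}

The design can be read as follows. Within a block, the cascade does almost as well as the anchor. A moving comparator can therefore beat the cascade only by beating the anchor, and this multiplies the wealth of a detector. A stake placed in block $k$ can grow by a factor of about $\sqrt k$ before an alarm, which accounts for the dependence on $L$. After the alarm, the cascade follows learner $i$ at little further cost. The wealth that triggered the alarm pays for the added readiness.

\section{Strongly Adaptive Dynamic Regret}\label{sec:bounds}

For a comparator sequence $\mathbf w=\{\theta_t\}$ in $\Theta$ and an interval $I=[q,s]$ with $q\ge1$, the dynamic regret and the path length are
\[
R_{\mathbf w}(I)=\sum_{t\in I}\big(f_t(\hat\theta_t)-f_t(\theta_t)\big),\qquad
\gamma_{\mathbf w}(I)=\sum_{q\le t<s}\|\theta_{t+1}-\theta_t\| .
\]
The static regret is the maximum of $R_{\mathbf w}(I)$ over constant sequences. For a randomized learner, regret means expected regret on a loss sequence fixed in advance.

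The function $\Psi$ in \eqref{eq:psi} is nondecreasing in each argument, and $\Psi(cP,cL)=\sqrt c\,\Psi(P,L)$. From $1\le a\coth a\le1+a^2/3$ and $1\le\coth^2a\le1+a^{-2}$ we get
\begin{equation}\label{eq:sandwich}
P+L\ \le\ \Psi(P,L)^2\ \le\ P+L+2\sqrt{PL/3}.
\end{equation}
In particular $\Psi(P,0)=\sqrt P$ and $\Psi(0,L)=\sqrt L$. Concavity of $\Psi^2$ and \eqref{eq:sandwich} show that $\Psi$ is continuous on $[0,\infty)^2$.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $1/\eps\ge2$ be an integer. There is a constant $C_\eps$, depending only on $\eps$ and bounded by a polynomial in $1/\eps$, such that CAGE-ALARM satisfies
\begin{equation}\label{eq:main}
R_{\mathbf w}(I)\le GD\sqrt{|I|}\left[(1+61\eps)\,\Psi\!\left(\frac{2\varrho\,\gamma_{\mathbf w}(I)}{D^2},\ \ln\frac s{|I|}\right)+C_\eps\right]
\end{equation}
for every loss sequence, every interval $I=[q,s]$ and every comparator sequence $\mathbf w$. Round $t$ uses one subgradient and $O(\eps^{-3}\log(2t))$ projections and vector operations.
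\end{theorem}

For centrally symmetric $\Theta$, the first argument of $\Psi$ is $\gamma_{\mathbf w}(I)/D$. By \eqref{eq:sandwich}, any fixed $\eps$ gives regret of order $\sqrt{|I|(1+\gamma+\ln(s/|I|))}$. This improves both terms of \eqref{eq:old}, and it gives the exact-gradient rate of \cite{aggarwal} with the endpoint $s$ in place of a known horizon. Unlike \eqref{eq:old}, Theorem \ref{thm:upper} concerns a specific ensemble. The next theorem shows that its leading term is optimal among all learners.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $\eps\in(0,1)$ there is a number $K$, depending only on $\eps$, with the following property. Let $n\le T$ be positive integers, let $P\ge0$ and $A\ge1$, and put $L=\max\{0,\ln(T/(A^2n))\}$. Assume that
\[
K\le P+L\le n/K .
\]
Consider any learner on $\Theta$ whose static regret on $[1,T]$ is at most $AGD\sqrt T$ for all $G$-Lipschitz linear losses. Then there are such losses, an interval $I\subseteq[1,T]$ of length $n$, and a comparator with $\gamma_{\mathbf w}(I)\le DP$, for which
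\[
R_{\mathbf w}(I)\ge(1-\eps)\,GD\sqrt n\,\Psi(P,L).
\]
\end{theorem}

Any learner with a guarantee of the form \eqref{eq:main} meets the hypothesis of Theorem \ref{thm:lower} with a constant $A$, because $\Psi(0,0)=0$. Hence, if $\varrho=D/2$, the factor $1+61\eps$ cannot be replaced by a number below one, whatever the additive constant. This remains true if attention is restricted to any one limiting ratio of $P$ to $L$. On a general domain the leading terms of the two theorems differ by a factor of at most $\sqrt{2\varrho/D}\le2^{1/4}$.

To state the consequence as a minimax value, consider all learners whose static regret on $[1,T]$ is always at most $AGD\sqrt T$. Let $\mathcal V_A(T,n,\gamma)$ be the infimum, over these learners, of the worst regret on intervals of length $n$ in $[1,T]$ against comparators of path length at most $\gamma$.

\begin{corollary}[Minimax Regret]\label{cor:minimax}
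(a) Suppose that $\varrho=D/2$ or $\gamma=0$. Put $P=\gamma/D$ and $L=\ln(T/n)$. If $A\to\infty$, $\ln A=o(P+L)$ and $P+L=o(n)$, then
\[
\mathcal V_A(T,n,\gamma)=(1+o(1))\,GD\sqrt n\,\Psi(P,L).
\]
(b) For any $\Theta$, let $c_T$ be the infimum of the numbers $c$ for which some learner guarantees static regret at most $c\,GD\sqrt{|I|}$ on all $I\subseteq[1,T]$. Then $c_T=(1+o(1))\sqrt{\ln T}$.
\end{corollary}

\begin{proof}
(a) For fixed $\eps$, CAGE-ALARM is admissible once $A\ge C_\eps$. Since $s\le T$ and $\Psi\to\infty$, Theorem \ref{thm:upper} gives the upper bound on letting $\eps\to0$. The logarithm in Theorem \ref{thm:lower} differs from $L$ by at most $2\ln A=o(P+L)$. By homogeneity, continuity and \eqref{eq:sandwich}, this changes $\Psi$ by a factor $1+o(1)$.

(b) The upper bound is Theorem \ref{thm:upper} with a constant comparator. For the lower bound it suffices to consider learners with $c\le\sqrt{\ln T}$. Apply Theorem \ref{thm:lower} with $A=\sqrt{\ln T}$, $n=\lceil\ln^2T\rceil$ and $P=0$, so that $L\sim\ln T$.
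\end{proof}

We now return to the loss \eqref{eq:ml}, measuring matrices in the Frobenius norm.

\begin{corollary}[Metric Learning]\label{cor:ml}
Let $\ell$ be convex and $1$-Lipschitz, let $\|\mathbf u_t\|\le1$, and let $\Theta$ be a compact convex set of pairs $(\mathbf M,\mu)$ with $\mathbf M\succeq0$. Then \eqref{eq:main} holds with $G=\sqrt2+\rho\sqrt d$.

Suppose further that $\ell(x)=\max\{0,1-x\}$, $\rho=0$, $\mu=1$ is fixed, and $\mathbf M$ ranges over the symmetric matrices with $\|\mathbf M-\mathbf I\|_F\le c_0$, where $0<c_0\le1$. Then Theorems \ref{thm:upper} and \ref{thm:lower} and Corollary \ref{cor:minimax} hold with $G=1$ and $D=2c_0$ when only losses of the form \eqref{eq:ml} are allowed, in every dimension $d$.
\end{corollary}

\begin{proof}
The first claim follows from $\|\mathbf u_t\mathbf u_t^T\|_F\le1$ and $\|\mathbf M\|_*=\operatorname{tr}\mathbf M$. In the second setting the domain is a ball of positive semidefinite matrices, and $G=1$. The proof of Theorem \ref{thm:lower} uses only constant losses and linear losses of slope $\pm G$ along one freely chosen diameter. Choose the diameter with endpoints $\mathbf I\pm c_0\mathbf e_1\mathbf e_1^T$. For $\mathbf u_t=\mathbf e_1$ the loss equals $1+\mathsf y_t(M_{11}-1)$ on the whole domain, and for $\mathbf u_t=0$ it is constant.
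\end{proof}

\section{Numerical Values}\label{sec:results}

Our results are theoretical, and we report no experiments. The function $\Psi$ is easy to evaluate. For $P,L>0$, differentiation shows that the infimum in \eqref{eq:psi} is attained at the positive solution of $\sinh^2a-a\tanh a=2L/P$. Table \ref{tab:psi} compares $\Psi$ with two natural guesses. The value $\sqrt{P+L}$ corresponds to an adversary that imposes the two costs on separate parts of the interval. The value $\sqrt P+\sqrt L$ corresponds to adding the two optimal costs, as an analysis that splits regret into a base term and a combiner term would do. The first is unattainable and the second is suboptimal.

\begin{table}[htb]
\centering
\caption{The optimal coefficient and two guesses, in units of $\sqrt P$}\label{tab:psi}
\begin{tabular}{c|ccc}
$L/P$ & $\sqrt{P+L}$ & $\Psi(P,L)$ & $\sqrt P+\sqrt L$\\\hline
$1/4$ & 1.12 & 1.32 & 1.50\\
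$1$ & 1.41 & 1.69 & 2.00\\
$4$ & 2.24 & 2.52 & 3.00
\end{tabular}
\end{table}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have determined the leading term of the optimal strongly adaptive dynamic regret on centrally symmetric domains, and of the optimal strongly adaptive static regret on all compact convex domains. An anytime algorithm attains it to any fixed relative accuracy with a logarithmic number of learners.

Several questions remain. The constant $C_\eps$ from our proof is large, so the gain in the leading constant is asymptotic, and the true second-order term is unknown. We do not determine the constant when $P+L$ is bounded or comparable to $|I|$. For moving comparators on domains with $\varrho>D/2$, a factor of at most $2^{1/4}$ is open. Finally, on matrix domains other than the ball of Corollary \ref{cor:ml}, the rank-one gradients of metric learning may permit smaller regret than general convex losses do.

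\appendices

\section{Proof of Theorem \ref{thm:upper}}

Below, $J=[\sigma,\tau]$ is an arbitrary interval, $\sum_J$ is a sum over $t\in J$, and $P(J)=2\varrho\gamma_{\mathbf w}(J)$. The symbol $C_\eps$ denotes constants bounded by a polynomial in $1/\eps$, which may change between occurrences. We use $\ln(1+x)\le\sqrt x$, $\sum_Jt^{-1/2}\le2\sqrt{|J|}$, and the geometric sums
\begin{equation}\label{eq:geo}
\sum_{l<i}\frac1{\lambda_l}\le\frac1{\eps^3\eta_i},\qquad
\sum_{l\ge i}\lambda_l\le2\eps\eta_i,\qquad
\sum_{l\ge0}\lambda_l\bar h^l_t\le\sum_{l\ge0}\min\Big\{\lambda_l,\frac1{\lambda_lt}\Big\}\le\frac4{\eps\sqrt t}.
\end{equation}

\subsection{Learners and Gates}

\begin{lemma}\label{lem:ogd}
For every level $i$,
\begin{align}
\sum_J\ip{r_t}{\theta_t-y^i_t}&\le\frac{2+P(J)}{2\eta_i}+\frac{\eta_i|J|}2+\sqrt{|J|},\label{eq:ogda}\\
\sum_J\ip{r_t}{y^i_\sigma-y^i_t}&\le\frac{\eta_i|J|}2+2\sqrt{|J|}.\label{eq:ogdb}
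\end{align}
\end{lemma}

\begin{proof}
Write $y_t=y^i_t$. Projection is nonexpansive, so
\[
\ip{r_t}{\theta_t-y_t}\le\frac{\|y_t-\theta_t\|^2-\|y_{t+1}-\theta_t\|^2}{2\eta_{i,t}}+\frac{\eta_{i,t}}2 .
\]
The last terms sum to at most $\eta_i|J|/2+\sqrt{|J|}$. Put $\Phi_t=\frac12(1+\|y_t-\theta_t\|^2-\|\theta_t\|^2)\in[0,1]$, with the convention $\theta_{\tau+1}=\theta_\tau$. The first term on the right equals
\[
\big(\Phi_t-\Phi_{t+1}-\ip{y_{t+1}}{\theta_{t+1}-\theta_t}\big)/\eta_{i,t}.
\]
The factor $1/\eta_{i,t}=\min\{1/\eta_i,\sqrt t\}$ is nondecreasing, and $\|y_{t+1}\|\le\varrho$. Summation by parts gives \eqref{eq:ogda}. For the constant comparator $y_\sigma$, the squared distance starts at zero and never exceeds one. The first terms then sum to at most $\frac12(1/\eta_{i,\tau}-1/\eta_{i,\sigma})\le\sqrt{|J|}$, which gives \eqref{eq:ogdb}.
\end{proof}

\begin{lemma}\label{lem:gate}
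Consider a gate with $\lambda\le1/2$ and $h_{t+1}\ge e^{-\lambda^2}h_t$. For $p\in\{0,w_\sigma,1\}$,
\[
\sum_Jd_t(p-w_t)\le\frac B\lambda+3\lambda\sum_J(p+h_t),
\]
where one may take $B=1$ for $p=0$, $B=0$ for $p=w_\sigma$, and $B=2+4\ln(1/h_\sigma)$ for $p=1$.
\end{lemma}

\begin{proof}
For $\alpha>0$ and $w>-\alpha$ let
\[
B_\alpha(w)=(p+\alpha)\ln\frac{p+\alpha}{w+\alpha}-p+w .
\]
This is convex in $w$, with minimum zero at $w=p$. Take $\alpha=h_t^2$, and let $\tilde w$ be the value in \eqref{eq:gate} before clipping, so that $\tilde w+\alpha=(w_t+\alpha)(1+\lambda d_t)$. Clipping moves $\tilde w$ toward $p$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence
\[
B_\alpha(w_t)-B_\alpha(w_{t+1})\ge(p+\alpha)\ln(1+\lambda d_t)-(w_t+\alpha)\lambda d_t\ge\lambda d_t(p-w_t)-\lambda^2(p+h_t).
\]
Next we account for the change in $\alpha$. For $w\in[0,1]$ and $\xi=(p+\alpha)/(w+\alpha)$,
\[
0\le-\alpha\,\partial_\alpha B_\alpha(w)=\alpha(\xi-1-\ln\xi)\le p+\alpha\ln(1+1/\alpha)\le p+\sqrt\alpha .
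\]
So raising $\alpha$ does not increase $B_\alpha$. In one round $\ln\alpha$ falls by at most $2\lambda^2$, which increases $B_\alpha$ by at most $2\lambda^2(p+h_t)$. Telescoping proves the inequality with $B=B_{h_\sigma^2}(w_\sigma)$. This number is at most $w_\sigma\le1$ for $p=0$, is zero for $p=w_\sigma$, and is at most $2\ln(2/h_\sigma^2)$ for $p=1$.
\end{proof}

Both families of gates satisfy the hypotheses of Lemma \ref{lem:gate}. Define the cost of readiness, and the regret of the cascade net of that cost, by
\[
E(J)=3\sum_J\sum_{l\ge0}\lambda_lh^l_t,\qquad
\tilde R(J)=\sum_J\ip{r_t}{\theta_t-x^0_t}-E(J).
\]
Both are additive over disjoint intervals.

\begin{lemma}\label{lem:cascade}
For every level $i$,
\begin{align}
\tilde R(J)&\le\frac{P(J)}{2\eta_i}+\Big(\frac12+2\eps\Big)\eta_i|J|+\frac{4\ln(1/h^i_\sigma)}{\eps^2\eta_i}+\frac3{\eps^3\eta_i}+\sqrt{|J|},\label{eq:follow}\\
\sum_J\ip{r_t}{x^i_\sigma-x^0_t}-E(J)&\le4\eta_i|J|+\frac1{\eps^3\eta_i}+2\sqrt{|J|}.\label{eq:anchor}
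\end{align}
\end{lemma}

\begin{proof}
We have $\ip{r_t}{x^{l+1}_t-x^l_t}=-w^l_td^l_t$. Lemma \ref{lem:gate} with $p=0$ at each level $l<i$, together with \eqref{eq:geo}, gives
\begin{equation}\label{eq:fast}
\sum_J\ip{r_t}{x^i_t-x^0_t}\le\frac1{\eps^3\eta_i}+3\sum_J\sum_{l<i}\lambda_lh^l_t .
\end{equation}
Also $\ip{r_t}{y^i_t-x^i_t}=(1-w^i_t)d^i_t$. Adding \eqref{eq:ogda}, Lemma \ref{lem:gate} with $p=1$ at level $i$, and \eqref{eq:fast} proves \eqref{eq:follow}.

For \eqref{eq:anchor}, let $\Delta_l=\sum_J\ip{r_t}{x^l_\sigma-x^l_t}$ and $\Delta^*=\eta_i|J|/2+2\sqrt{|J|}$. With $p=w^l_\sigma$,
\[
x^l_\sigma-x^l_t=(1-p)(x^{l+1}_\sigma-x^{l+1}_t)+p\,(y^l_\sigma-y^l_t)+(p-w^l_t)(y^l_t-x^{l+1}_t).
\]
For $l\ge i$, \eqref{eq:ogdb} and Lemma \ref{lem:gate} with $B=0$ therefore give
\[
\Delta_l\le(1-p)\Delta_{l+1}+p\Delta^*+3\lambda_l\sum_J(1+h^l_t).
\]
For large $l$ we have $x^l_t=y^l_t$ throughout $J$, so $\Delta_l\le\Delta^*$. Downward induction and \eqref{eq:geo} yield
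\[
\Delta_i\le\Delta^*+6\eps\eta_i|J|+3\sum_J\sum_{l\ge i}\lambda_lh^l_t .
\]
Add \eqref{eq:fast} and use $\eps\le1/2$.
\end{proof}

\subsection{Detectors}

The next lemma converts regret of the cascade into growth of wealth. It is the source of the function $\Psi$.

\begin{lemma}\label{lem:detect}
Fix a detector $(i,a)$ and write $\eta=\eta_i$, $m=m_i$. Let $J=[\sigma,\tau]$ be an initial segment of one of its blocks, and suppose that it raises no alarm in $[\sigma,\tau-1]$. Then
\[
\tilde R(J)\le\frac{P(J)}{2\eta}+\frac{\coth a}{a\eta}\ln\frac{W^+_\tau}{W_\sigma}+\frac{a\coth a}2\,\eta|J|+4\eps\eta m .
\]
\end{lemma}

\begin{proof}
The anchor is $b=x^{j(i)}_\sigma$, and $\frac12m^{-1/2}\le\eta_{j(i)}\le m^{-1/2}$. By \eqref{eq:anchor} at level $j(i)$ and $\eta\sqrt m\ge\eps^{-4}$,
\begin{equation}\label{eq:d1}
\sum_J\ip{r_t}{b-x^0_t}-E(J)\le(6+2\eps^{-3})\sqrt m\le3\eps\eta m .
\end{equation}

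Let $\nu_t=z_t+\eta r_t-z_{t+1}$ and $U_t=\ip{\nu_t}{z_{t+1}-b}$. The projection inequality $\ip{\nu_t}{\theta-z_{t+1}}\le0$ for $\theta\in\Theta$ shows that $U_t\ge0$ and $\ip{\nu_t}{\theta_t-b}\le U_t$. Summation by parts gives
\[
\sum_J\ip{z_{t+1}-z_t}{\theta_t-b}=\ip{z_{\tau+1}}{\theta_\tau-b}-\ip{z_\sigma}{\theta_\sigma-b}-\sum_{\sigma\le t<\tau}\ip{z_{t+1}}{\theta_{t+1}-\theta_t}\le2+\frac{P(J)}2 .
\]
Since $\eta r_t=z_{t+1}-z_t+\nu_t$, it follows that
\begin{equation}\label{eq:d2}
\eta\sum_J\ip{r_t}{\theta_t-b}\le2+\frac{P(J)}2+\sum_JU_t .
\end{equation}

To bound the last sum, use the convex function $\phi(z)=\ln\cosh(a\|z-b\|)$. Its gradient is $c(z)(z-b)$, where $c(z)=a\tanh(a\|z-b\|)/\|z-b\|$ and $c(b)=a^2$. On $\Theta$ we have $\|z-b\|\le1$, so concavity of $\tanh$ gives $c(z)\ge a\tanh a$. Therefore
\begin{equation}\label{eq:d3}
\phi(z_t+\eta r_t)\ge\phi(z_{t+1})+(a\tanh a)\,U_t .
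\end{equation}
In the other direction, put $\beta=a\|z_t-b\|$, and let $\xi\in[-1,1]$ be the component of $r_t$ along $z_t-b$, with $\xi=0$ if $z_t=b$. The function $x\mapsto\cosh\sqrt x$ is increasing and convex on $[0,\infty)$. Interpolating between $\xi=-1$ and $\xi=1$, we find
\begin{align*}
e^{\phi(z_t+\eta r_t)}&\le\cosh\sqrt{\beta^2+a^2\eta^2+2\beta a\eta\xi}\\
&\le\cosh\beta\cosh(a\eta)+\xi\sinh\beta\sinh(a\eta)
=e^{\phi(z_t)}\cosh(a\eta)\,\frac{W^+_t}{W_t}.
\end{align*}
The wealth is positive on $J$, because $W_\sigma>0$ and $\kappa<1$. Combine the last display with \eqref{eq:d3} and telescope, using $\phi(z_\sigma)=0$, $\phi\ge0$ and $\ln\cosh x\le x^2/2$. This gives
\[
(a\tanh a)\sum_JU_t\le\ln\frac{W^+_\tau}{W_\sigma}+\frac{a^2\eta^2|J|}2 .
\]
Substitute into \eqref{eq:d2}, divide by $\eta$, and add \eqref{eq:d1}. Finally, $2/\eta\le\eps\eta m$.
\end{proof}

We next show that the bets pay for the readiness.

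\begin{lemma}\label{lem:fund}
Let $I=[q,s]$ have length $n$. Fix a level $i$, and put $\eta=\eta_i$ and $\Lambda=\ln(1+\eta^2s)$. Then
\[
E(I)-\eps^4\sum_I\ip{r_t}{\bar x^0_t}\le7\eps\eta n+\frac{4\eps^2\Lambda}\eta+C_\eps\Big(\frac1\eta+\sqrt n\Big).
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\sum_{l\le i}(6\chi/\lambda_l)\sum_I\Gamma^l_t$. Induction on \eqref{eq:ready} shows that, for $t\in I$,
\[
h^l_t\le\bar h^l_t+e^{-\lambda_l^2(t-q)}+\chi\sum_{q\le t'<t}\Gamma^l_{t'}\,e^{-\lambda_l^2(t-1-t')} .
\]
Use this for $l\le i$, with $\sum_{k\ge0}e^{-\lambda_l^2k}\le2/\lambda_l^2$, and use $h^l_t\le1$ for $l>i$. By \eqref{eq:geo},
\begin{equation}\label{eq:f1}
E(I)\le\Sigma+6\eps\eta n+C_\eps(1/\eta+\sqrt n).
\end{equation}

Unrolling \eqref{eq:side} through level $i$ gives
\[
\ip{r_t}{\bar x^0_t}=\frac1Z\sum_{l\le i}\sum_{a}\ip{r_t}{v^{l,a}_t}+\sum_{l<i}\bar w^l_t\bar d^l_t-(1-\bar w^i_t)\bar d^i_t .
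\]
Apply Lemma \ref{lem:gate} with $p=0$ for $l<i$, and with $p=1$ at level $i$, where $\ln(1/\bar h^i_q)\le\Lambda$. Using \eqref{eq:geo} again,
\begin{equation}\label{eq:f2}
\sum_I\ip{r_t}{\bar x^0_t}\ge\frac1Z\sum_{l\le i}\sum_a\sum_I\ip{r_t}{v^{l,a}_t}-\frac{4\Lambda}{\eps^2\eta}-3\eps^2\eta n-C_\eps(1/\eta+\sqrt n).
\end{equation}

Now consider one detector $(l,a)$. Its coefficient $\kappa=\tanh(a\eta_l)$ satisfies $\eps\eta_l/2\le\kappa\le\eta_l/\eps$. Its wealth is at most one in round $q$ and is never negative. An alarm removes at least its own size from the wealth, and the start of block $k$ adds at most $\delta_k/\sqrt k$. Hence
\[
\sum_I\ip{r_t}{v^{l,a}_t}\ge\frac1\kappa\Big(\text{total size of its alarms in }I\ -\ 1\ -\sum_{k:\ \text{block }k\text{ starts in }I}\frac{\delta_k}{\sqrt k}\Big).
\]
The term $1$ and the last block in the sum cost at most $2/\kappa$ together. Over all detectors with $l\le i$, these costs total at most $C_\eps/\eta$. Every other block in the sum lies inside $I$. On block $k$ we have $k\ge t/(2m_l)$, and $\kappa\sqrt{m_l}\ge\eps^{-3}/2\ge\sqrt2$. Thus
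\[
\frac{\delta_k}{\kappa\sqrt k}\le\sum_{t\in\text{block }k}\frac{\sqrt2\,\delta_k}{\kappa\sqrt{m_lt}}\le\sum_{t\in\text{block }k}\frac{\delta_k}{\sqrt t}.
\]
By \eqref{eq:Z}, these costs total at most $2Z\sqrt n$ over all detectors. Finally, $\eps^4/(Z\kappa)\ge\eps^5/(Z\eta_l)=6\chi/\lambda_l$. We conclude that
\begin{equation}\label{eq:f3}
\frac{\eps^4}Z\sum_{l\le i}\sum_a\sum_I\ip{r_t}{v^{l,a}_t}\ge\Sigma-C_\eps(1/\eta+\sqrt n).
\end{equation}
Combining \eqref{eq:f1}, \eqref{eq:f2} and \eqref{eq:f3} cancels $\Sigma$ and proves the lemma.
\end{proof}

\subsection{Completing the Proof}

Fix $I=[q,s]$ and $\mathbf w$, and put $n=|I|$, $P=P(I)$ and $L=\ln(s/n)$. Fix also a detector $(i,a)$, to be chosen at the end, and write $\eta=\eta_i$, $m=m_i$ and $\Lambda=\ln(1+\eta^2s)$. Every block $k$ of level $i$ that meets $I$ has $\ln k\le\ln(s/m)\le\Lambda$.

Split $I$ into three consecutive pieces, any of which may be empty. The piece $I_0$ consists of the rounds before the first block start in $I$, or all of $I$ if there is none, so $|I_0|\le m$. The piece $I_1$ runs from that block start through the detector's next alarm, or through $s$ if no alarm occurs by then. The rest is $I_2$.

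\emph{The piece $I_0$.} If $\eta>2\eps^4$, then $\tilde R(I_0)\le m\le C_\eps/\eta$. Otherwise some level $i'$ has $\eps^{-4}\eta\le\eta_{i'}\le2\eps^{-4}\eta$. At that level $\ln(1/h^{i'}_q)\le\ln(1+\lambda_{i'}^2s)\le\Lambda+C_\eps$ and $\eta_{i'}m\le C_\eps/\eta$, and we apply \eqref{eq:follow}. In both cases
\[
\tilde R(I_0)\le\frac{P(I_0)}{2\eta}+\frac{4\eps^2\Lambda}\eta+\frac{C_\eps}\eta .
\]

\emph{The piece $I_1$.} This is a union of at most $n/m+1$ initial segments of blocks, and Lemma \ref{lem:detect} applies to each. Consider the ratio of the wealth to the current threshold. It is at least $e^{-\Lambda/2}$ at the start of $I_1$, and at most $2$ after the last bet of $I_1$. At a block boundary inside $I_1$ the ratio is below one and the threshold decreases, so \eqref{eq:reset} cannot lower the ratio. The logarithms in Lemma \ref{lem:detect} therefore sum to at most $\Lambda/2+\ln2$, and
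\[
\tilde R(I_1)\le\frac{P(I_1)}{2\eta}+\frac{\coth a}{2a\eta}\Lambda+\frac{a\coth a}2\eta|I_1|+4\eps\eta n+\frac{C_\eps}\eta .
\]

\emph{The piece $I_2$.} This begins just after an alarm at level $i$. In its first round, \eqref{eq:ready} gives $\ln(1/h^i)\le\ln(1/\chi)+\eps^4\Lambda$. By \eqref{eq:follow},
\[
\tilde R(I_2)\le\frac{P(I_2)}{2\eta}+\frac{\eta|I_2|}2+2\eps\eta n+\frac{4\eps^2\Lambda}\eta+\frac{C_\eps}\eta+\sqrt n .
\]

By \eqref{eq:linear}, $R_{\mathbf w}(I)\le\tilde R(I)+E(I)-\eps^4\sum_I\ip{r_t}{\bar x^0_t}$. Add the three bounds and Lemma \ref{lem:fund}, and use $a\coth a\ge1$, to obtain
\[
R_{\mathbf w}(I)\le\frac P{2\eta}+\frac{\coth a}{2a\eta}\Lambda+\frac{a\coth a}2\eta n+13\eps\eta n+\frac{12\eps^2\Lambda}\eta+C_\eps\Big(\frac1\eta+\sqrt n\Big).
\]
We have $(\coth a)/a\ge\eps$ and $\Lambda\le L+\ln(1+\eta^2n)\le L+\eta\sqrt n$. With $U=P+L(\coth a)/a$ and $V=a\coth a$, this yields
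\begin{equation}\label{eq:tune}
R_{\mathbf w}(I)\le(1+26\eps)\Big(\frac U{2\eta}+\frac{V\eta n}2\Big)+C_\eps\Big(\frac1\eta+\sqrt n\Big).
\end{equation}

We now choose the level. Let $\eta^*=\sqrt{(U+1)/(Vn)}$. If $\eta^*\le2$, take $i$ with $\eta^*\le\eta_i\le(1+\eps)\eta^*$ in \eqref{eq:tune}, and note that $1/\eta_i\le\sqrt{Vn}$. If $\eta^*>2$, use instead $R_{\mathbf w}(I)\le n\le\eta^*Vn=\sqrt{(U+1)Vn}$. Since $V\le1+1/\eps$, both cases give
\[
R_{\mathbf w}(I)\le(1+26\eps)(1+\eps)\sqrt{n\,(Pa\coth a+L\coth^2a)}+C_\eps\sqrt n\qquad\text{for every }a\in\mathcal A .
\]

It remains to pass from $\mathcal A$ to all $a>0$. The function $a\coth a$ is increasing, $1$-Lipschitz and at least one. The function $\coth a$ is decreasing and lies between $1$ and $1+1/a$. Rounding $a\le1/\eps$ up to $\mathcal A$, or replacing $a>1/\eps$ by $1/\eps$, thus increases the square root by a factor of at most $1+\eps$. Since $(1+26\eps)(1+\eps)^2\le1+61\eps$ for $\eps\le1/2$, we obtain \eqref{eq:main} after undoing the normalization.

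In round $t$, only the $O(\eps^{-1}\log(2t))$ levels with $\eta_i\ge t^{-1/2}$ need separate states. The others share one iterate, have zero weights and resting readiness, and place no bets. Each level has $\eps^{-2}$ detectors, which gives the stated cost. \qed

\section{Proof of Theorem \ref{thm:lower}}

For $r\in\{-1,1\}^n$, let $F(r)\ge0$ be the maximum of $\sum_tr_tu_t$ over sequences $u\in\{0,1\}^n$ that change value at most $P$ times. We first estimate the upper tail of $F$ under independent fair signs.

\begin{lemma}\label{lem:tail}
Let $(n,P,L)$ vary along a sequence with $P+L\to\infty$, $P+L=o(n)$ and $L/(P+L)\to\vartheta\in[0,1]$. Fix $\zeta\in(0,1)$, and let $\mathcal G=\{F\ge\zeta\sqrt n\,\Psi(P,L)\}$. If $\vartheta=0$, then $\Pr(\mathcal G)\to1$. If $\vartheta>0$, then eventually $\Pr(\mathcal G)\ge e^{-L/2}$.
\end{lemma}

\begin{proof}
Suppose first that $\vartheta=1$. Then $\Psi\sim\sqrt L$ by \eqref{eq:sandwich}, and $F\ge\sum_tr_t$. Cram\'er's moderate deviation theorem \cite[Sec.~XVI.7]{feller} gives $\ln\Pr(\sum_tr_t\ge x\sqrt n)\sim-x^2/2$ when $x\to\infty$ and $x=o(\sqrt n)$. Taking $x=\zeta\Psi$ proves the claim.

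Now let $\vartheta<1$, so that $P\to\infty$. Choose $a\ge0$ with $\sinh^2a-a\tanh a=2\vartheta/(1-\vartheta)$, taking $a=0$ if $\vartheta=0$. This is possible because the left side is continuous, vanishes at zero and tends to infinity. Put $S=\sinh(2a)/(2a)$ and $V=a\coth a$, both read as $1$ when $a=0$. Then
\begin{equation}\label{eq:l1}
L/P\to\tfrac12(S-1)\,a\tanh a,\qquad \Psi(P,L)^2\le(1+o(1))\,\tfrac12PV(1+S).
\end{equation}
The second relation follows by inserting this $a$ in \eqref{eq:psi}, or from \eqref{eq:sandwich} if $a=0$. Fix $\zeta'\in(\zeta,1)$ and define
\[
c=\left\lfloor\sqrt{\frac{2nV}{P(1+S)}}\right\rfloor,\qquad N=\left\lfloor\frac{\zeta'P}2\right\rfloor .
\]
Both tend to infinity. Implied constants below may depend on $a$.

\emph{Cycles.} Extend the signs to an infinite sequence, and let them drive a walk on $\{1,\dots,c\}$ started at $1$. When a step would leave this set, the walk stays in place and records a \emph{top push} or a \emph{bottom push}. A cycle ends at the first bottom push that follows a top push, and the next cycle then starts from state $1$. Let $\tau$ be the length of a cycle and $U$ its number of top pushes.

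In each cycle, set $u_t=1$ on one stretch. The stretch begins just after the last bottom push that precedes the cycle's first top push, or at the start of the cycle if there is none. It ends with the cycle's last top push. On this stretch the walk goes from $1$ to $c$ with $U$ top pushes and no bottom push, so the signs sum to $c-1+U$. Using $N$ cycles requires at most $2N\le P$ changes. Thus
\begin{equation}\label{eq:l2}
F\ge\sum_{k=1}^N(c-1+U_k)\qquad\text{whenever}\qquad\sum_{k=1}^N\tau_k\le n .
\end{equation}

\emph{Change of measure.} Let $\omega=a/c$ and $H(j)=\cosh(\omega(j-\frac12))$, so that $H(0)=H(1)$. Under the law $Q$, the next sign in state $j$ equals $\pm1$ with probability
\[
\frac{H(j\pm1)}{2H(j)\cosh\omega}.
\]
For $a=0$ this is the fair law. The cycles are independent and identically distributed under $Q$. A cycle begins and ends in state $1$, so its log-likelihood ratio against fair signs telescopes to
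\begin{equation}\label{eq:l3}
U\ln\frac{H(c+1)}{H(c)}-\tau\ln\cosh\omega .
\end{equation}

\emph{Moments of a cycle.} Let $\psi(j)=\omega^{-1}\tanh(\omega(j-\frac12))$, read as $j-\frac12$ if $a=0$. This function is harmonic for the unreflected walk with the above transition probabilities. From state $c$, the next push is therefore a bottom push with probability
\[
\frac{\psi(c+1)-\psi(c)}{\psi(c+1)-\psi(0)}\sim\frac1{cS}.
\]
Hence $U$ is geometric, with $\E_QU\sim cS$ and $\E_QU^2=O(c^2)$.

At any stage, the current cycle ends within $2c^2$ steps if the next $c^2$ signs sum to at least $c$ and the following $c^2$ sum to at most $-c$. By the central limit theorem, this event has fair probability bounded away from zero. Every path of $2c^2$ steps has likelihood ratio at least $e^{-a-a^2}$, since $1\le H\le e^a$ on $\{1,\dots,c\}$ and $H(c+1)\ge H(c)$. So the event also has $Q$-probability bounded away from zero, and $\E_Q\tau^2=O(c^4)$.

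By detailed balance, the stationary law of the reflected walk is proportional to $H(j)^2$, and $\sum_{j=1}^cH(j)^2\sim c(1+S)/2$. The long-run frequency of top pushes is thus asymptotic to $\cosh^2a/(c(1+S))$. For each $c$, the law of large numbers shows that this frequency equals $\E_QU/\E_Q\tau$. Since $S/\cosh^2a=1/V$,
\[
\E_Q\tau\sim c^2(1+S)/V\sim2n/P .
\]

\emph{Conclusion.} By Chebyshev's inequality, with $Q$-probability tending to one both $\sum_{k\le N}\tau_k$ and $\sum_{k\le N}U_k$ lie within a factor $1\pm N^{-1/4}$ of their means. Call this event $\mathcal H$. On $\mathcal H$ the $N$ cycles last $(\zeta'+o(1))n\le n$ steps. By \eqref{eq:l2} and \eqref{eq:l1}, eventually
\[
F\ge(1-o(1))\,Nc(1+S)=(\zeta'-o(1))\sqrt{nPV(1+S)/2}\ge\zeta\sqrt n\,\Psi(P,L)
\]
on $\mathcal H$, so that $\mathcal H\subseteq\mathcal G$. This settles the case $a=0$. If $a>0$, then $\ln(H(c+1)/H(c))\sim(a/c)\tanh a$ and $\ln\cosh\omega\sim a^2/(2c^2)$. By \eqref{eq:l3} and \eqref{eq:l1}, the log-likelihood ratio of the $N$ cycles is, uniformly on $\mathcal H$,
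\[
N\Big(Sa\tanh a-\tfrac12(1+S)\,a\tanh a+o(1)\Big)=(\zeta'+o(1))\frac L2 .
\]
Hence $\Pr(\mathcal G)\ge Q(\mathcal H)\,e^{-(\zeta'+o(1))L/2}$. Since $L\to\infty$ and $\zeta'<1$, this is eventually at least $e^{-L/2}$.
\end{proof}

We can now prove the theorem. Choose $p_0,p_1\in\Theta$ at distance $D=1$, and use the losses
\[
f_t(\theta)=-r_t\ip{p_1-p_0}{\theta-p_0},\qquad r_t\in\{-1,0,1\}.
\]
Let $x_t=\E\ip{p_1-p_0}{\hat\theta_t-p_0}$, where the expectation is over the learner's randomness. This is a function of $r_1,\dots,r_{t-1}$. On an interval of $n$ nonzero signs, write $Y=\sum_tr_tx_t$. The best $\{p_0,p_1\}$-valued comparator of path length at most $P$ gives regret $F-Y$. Under fair signs $\E Y=0$, whatever the history before the interval.

Suppose the theorem fails for some $\eps$. Letting $K\to\infty$ gives a sequence of counterexamples with $P+L\to\infty$ and $P+L=o(n)$. Pass to a subsequence on which $L/(P+L)\to\vartheta$. In each counterexample,
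\begin{equation}\label{eq:l4}
F-Y<(1-\eps)\sqrt n\,\Psi(P,L)
\end{equation}
for every interval of length $n$ in $[1,T]$, every preceding history and every choice of signs. Apply Lemma \ref{lem:tail} with $\zeta=1-\eps/2$.

If $\vartheta=0$, then $\E(F-Y)=\E F\ge(\zeta-o(1))\sqrt n\,\Psi$ on $[1,n]$. This contradicts \eqref{eq:l4}.

If $\vartheta>0$, then eventually $L>0$ and $\Pr(\mathcal G)\ge e^{-L/2}=A\sqrt{n/T}$. On $\mathcal G$, \eqref{eq:l4} forces $Y\ge(\eps/2)\sqrt n\,\Psi$, which is eventually at least $4\sqrt n$. Since $\E Y=0$, after every history there is a choice of the next $n$ signs with
\[
Y\le-4\sqrt n\,\Pr(\mathcal G)\le-4An/\sqrt T .
\]
Make such a choice on each of $\lfloor T/n\rfloor\ge T/(2n)$ consecutive intervals, and put $r_t=0$ in the remaining rounds. This defines a fixed loss sequence on which the regret against $p_0$ over $[1,T]$ is $-\sum_tr_tx_t\ge2A\sqrt T$. That contradicts the hypothesis on the learner. \qed

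\end{document}
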